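# The Exact Data Cost of Tractable Beamforming in Over-the-Air Computation Aided Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) aided by over-the-air computation, the aggregation mean-squared error (MSE) can be reduced by choosing how many samples each device uses, subject to a required total $S_T$. With one antenna at the base station (BS), the joint design is solvable in polynomial time. With an antenna array it is NP-hard. We ask how close an efficient algorithm can come to the optimal MSE if it need only use a fraction $\theta<1$ of the required data. The optimal approximation factor is
$$\Gamma(\theta)=\frac{4}{\pi\,\mathrm{erf}^2(1/t)},\qquad\text{where }\ \frac{\sqrt\pi}{2}\,t\,\mathrm{erf}(1/t)=\theta .$$
Semidefinite relaxation with Gaussian randomization achieves every larger factor, for any numbers of devices and antennas. Achieving any smaller factor is NP-hard. When all data must be used, we also find the optimal guarantee, which degrades a small normalized MSE $\mu$ to about $\sqrt{2\mu/3}$. The main tool is a log-concavity property of the complex Bingham distribution.

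**Index Terms.** Over-the-air computation, data size selection, receive beamforming, semidefinite relaxation, hardness of approximation.

## I. Introduction

Over-the-air computation lets a BS obtain a weighted sum of local gradients from simultaneous transmissions. Its accuracy is limited by devices whose channels are too weak to deliver their weights. An, Fan, Zuo, Hu, Jiang and Zhang [1] observed that in FL these weights are adjustable, because each is proportional to the number of samples the device uses. They required only that the total be at least $S_T$, and they solved the resulting problem for a single-antenna BS.

In [1], giving up data buys a lower MSE. With an antenna array it may also buy tractability. Receive beamforming is difficult because one beam must serve every device. Data size selection softens this requirement, since a poorly served device can contribute fewer samples. This suggests a question:

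*How much data must be given up to bring the MSE within a given factor of its optimum in polynomial time?*

We determine this tradeoff exactly.

### A. Main Contributions

- **The exact tradeoff:** For an algorithm that keeps a fraction $\theta$ of the required data, the approximation threshold is $\Gamma(\theta)$ (Theorem 1). It equals 1.17 dB at $\theta=1/2$ and 5.73 dB at $\theta=0.9$.
- **The exact limit without data size selection:** When every sample must be used, we determine the best polynomial-time guarantee as a function of the optimal MSE (Theorem 2). At high accuracy, half of the decibels are lost.
- **Gaussian randomization under an exact norm constraint:** Consider any average of bounded concave functions of the received powers. We show that among $O(\sqrt N)$ normalized Gaussian draws, one nearly attains the value that the average would have under Rayleigh fading (Theorem 3). The proof establishes that every squared linear form of a complex Bingham vector has a log-concave density (Lemma 1).

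### B. Related Work

Single-antenna power control with fixed weights is solved in [2], [3], and data size selection is added in [1]. Multi-antenna designs with device selection appear in [4], [5]. We know of no tight approximation guarantee for these designs.

For the related multicast problem with $K$ users, semidefinite relaxation (SDR) achieves a factor $8K$ [6]. The guarantees for user selection in [7] also grow with the number of users. Stochastic beamforming [8] removes this dependence from the rate gap, but it changes the beam in every symbol. The closest result in spirit is due to Karnin et al. [9]. For real vectors, they obtain $\alpha$ times the optimal margin on all but an $O(\alpha)$ fraction of the points. The idea of trading a small loss for a constant factor is therefore theirs, though they give no matching lower bound.

Tight thresholds are known for homogeneous objectives. Building on [10], Briët, Regev and Saket [11] proved that $4/\pi$ is the threshold of the complex little Grothendieck problem. This is the limit of $\Gamma(\theta)$ as $\theta\to0$. Ebrahimnejad, Nagda and Oveis Gharan [12] treated $2\to q$ norms for $-1<q<2$ and extended the reduction to concave means. Our Lemma 3 is a variant of these reductions, and we claim no novelty for its method. The matching algorithms use homogeneity to dispose of the random norm of a Gaussian vector. The data limits in our problem destroy homogeneity, and Theorem 3 replaces that step.

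The complex Bingham distribution is due to Kent [13]. Leake and Vishnoi [14] studied it as the maximum-entropy representation of a positive semidefinite matrix. The sampler of [15], analyzed in [16], compares a Bingham law with a normalized Gaussian tuned to its exponent. Lemma 2 borrows their envelope inequality, but its Gaussian is determined by the covariance.

### C. Paper Organization

Section II formulates the problem, and Section III states the results. Section IV gives the algorithms, and Section V proves their optimality. Section VI evaluates the formulas, and Section VII concludes. The lemmas are proved in the appendices.

## II. System Model and Problem Formulation

A BS with $N$ antennas serves $K$ devices. Device $k$ holds $D_k>0$ samples and uses $S_k$ of them. It sends a gradient of power $c_k>0$ with amplification $b_k\in\mathbb C$ over the channel $h_k\in\mathbb C^N$. The BS applies a receive vector $a\in\mathbb C^N$, and the noise power is $\sigma^2>0$.

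We use the MSE model of [1]. In it, data sizes are real numbers, the $c_k$ are constants, and there are no cross terms between devices. Let $0<S_T\le\sum_kD_k$.

**Problem 1.**
$$E(S_T,\sigma^2)=\min_{a,\{b_k\},\{S_k\}}\ \sum_{k=1}^K c_k\left|b_k a^Hh_k-\frac{S_k}{\sum_jS_j}\right|^2+\sigma^2\|a\|^2$$
$$\text{s.t.}\quad |b_k|\le b_k^{\max},\qquad 0\le S_k\le D_k,\qquad \sum_kS_k\ge S_T .$$

For $N=1$ this is the problem solved in [1]. A **$\theta$-design** is a feasible point of Problem 1 with $S_T$ replaced by $\theta S_T$. We seek a $\theta$-design whose MSE is at most $G\cdot E(S_T,\sigma^2)$, with $G$ as small as possible.

Following [1], put $\beta_k=S_k/\sum_jS_j$. The attainable weights are the probability vectors with $\beta_k\le D_k/S_T$, and each is realized by $S_k=S_T\beta_k$. Put $g_k=b_k^{\max}h_k$. Since $b_ka^Hh_k$ ranges over the disk of radius $|g_k^Ha|$, optimizing $b_k$ gives an equivalent problem.

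**Problem 2.**
$$\min_{a,\{\beta_k\}}\ \sum_kc_k\big(\beta_k-|g_k^Ha|\big)_+^2+\sigma^2\|a\|^2\qquad\text{s.t.}\quad 0\le\beta_k\le \frac{D_k}{S_T},\quad\sum_k\beta_k=1 .$$

## III. Solution Structure and Main Results

### A. Relaxation

Split $\beta_k$ into a delivered part $r_k$ and an undelivered part $e_k$, and replace $aa^H$ by a matrix $M\succeq0$. This gives a semidefinite program.

**Problem 3.**
$$R(S_T,\sigma^2)=\min_{M\succeq0,\ r_k,e_k\ge0}\ \sum_kc_ke_k^2+\sigma^2\operatorname{tr}M$$
$$\text{s.t.}\quad r_k^2\le g_k^HMg_k,\qquad r_k+e_k\le \frac{D_k}{S_T},\qquad\sum_k(r_k+e_k)=1 .$$

Taking $M=aa^H$, $r_k=\min(\beta_k,|g_k^Ha|)$ and $e_k=\beta_k-r_k$ shows that $R\le E$.

### B. The Threshold with Data Size Selection

Throughout, $Z\sim\mathcal{CN}(0,1)$. The function
$$\phi(t)=\mathbb E\min(1,t|Z|)=\int_0^1e^{-s^2/t^2}ds=\frac{\sqrt\pi}{2}\,t\,\mathrm{erf}(1/t)$$
increases strictly from 0 to 1 on $(0,\infty)$. For $\theta\in(0,1)$, define
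$$\Gamma(\theta)=\big(\phi^{-1}(\theta)/\theta\big)^2 .$$
Thus $\phi(\theta\sqrt G)-\theta$ has the same sign as $G-\Gamma(\theta)$.

**Theorem 1.** *Fix $\theta\in(0,1)$.*

*(a) Let $G>\Gamma(\theta)$ and $p=(\phi(\theta\sqrt G)-\theta)/(1-\theta)$. On every instance, Algorithm 1 returns a $\theta$-design with*
$$\mathrm{MSE}\le R(S_T,G\sigma^2)\le E(S_T,G\sigma^2)\le G\cdot E(S_T,\sigma^2).$$
*It solves one semidefinite program and draws at most $1.1\sqrt N/p^3$ Gaussian vectors in expectation.*

*(b) Let $0<G<\Gamma(\theta)$. It is NP-hard to distinguish $E(S_T,\sigma^2)\le\sigma^2/K$ from $E(\theta S_T,\sigma^2)>G\sigma^2/K$, even when $D_k=c_k=b_k^{\max}=1$ and $S_T=K$. Hence no randomized polynomial-time algorithm achieves the factor $G$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The middle bound in (a) says that the entire penalty can be paid by raising the signal-to-noise ratio by the factor $G$.

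Since $\phi(t)=1-1/(3t^2)+O(t^{-4})$, we have $\Gamma(\theta)\sim 1/(3(1-\theta))$ as $\theta\to1$. A large factor $G$ therefore costs about a fraction $1/(3G)$ of the data.

### C. The Threshold without Data Size Selection

If $S_T=\sum_kD_k$, the weights $\beta_k=D_k/S_T$ are fixed. Let $E_0=\sum_kc_k\beta_k^2$ be the MSE at $a=0$. Define
$$H(t)=\mathbb E(1-t|Z|)_+^2,\qquad \Psi(\mu)=\min_{t\ge0}\Big\{H(t)+\frac{\mu}{1-\mu}\,t^2\Big\}.$$

**Theorem 2.** *Fix a rational $\mu\in(0,1)$ and $\varepsilon>0$, and consider instances with $S_T=\sum_kD_k$.*

*(a) If $E(S_T,\sigma^2)\le\mu E_0$, then a feasible point with $\mathrm{MSE}\le(\Psi(\mu)+\varepsilon)E_0$ can be found in expected polynomial time.*

*(b) It is NP-hard to distinguish $E(S_T,\sigma^2)\le\mu E_0$ from $E(S_T,\sigma^2)\ge(\Psi(\mu)-\varepsilon)E_0$.*

As $t\to\infty$, we have $t^2H(t)=\int_0^12z(1-z)^2e^{-z^2/t^2}dz\to1/6$. Hence $\Psi(\mu)\sim\sqrt{2\mu/3}$ as $\mu\to0$.

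## IV. Achieving the Thresholds

### A. Randomization with a Fixed Norm

A scaled Gaussian vector with covariance $M$ has the right norm on average, and it supports enough data on average. Theorem 1 needs both properties in the same draw. Normalizing the vector fixes its norm but distorts its covariance. We therefore compare it with a distribution that has both a fixed norm and the right covariance.

The complex Bingham distribution with Hermitian parameter $A$ has density proportional to $e^{-x^HAx}$ on the unit sphere of $\mathbb C^n$.

**Lemma 1.** *Let $x$ be complex Bingham in dimension $n\ge2$, and let $g\ne0$. Then $X=|g^Hx|^2$ has a log-concave density. Consequently,*
$$\mathbb Ef(X)\ge\mathbb Ef\big(|Z|^2\,\mathbb EX\big)\tag{1}$$
*for every continuous concave function $f$ on $[0,\infty)$.*

*Proof:* See Appendix A. ∎

**Lemma 2.** *Let $M\succ0$ be $n\times n$, with $n\ge2$ and $\operatorname{tr}M=1$, and let $\xi\sim\mathcal{CN}(0,M)$. There is a complex Bingham law $\nu$ with $\mathbb E_\nu xx^H=M$ such that every measurable set $B$ satisfies*
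$$\Pr\big(\xi/\|\xi\|\in B\big)\ge\frac{\sqrt{2\pi}}{e\sqrt n}\,\nu(B)^3 .$$

*Proof:* See Appendix B. ∎

Whenever $g_k^HMg_k>0$, define the relative received power of a unit vector $x$ by
$$Y_k(x)=\frac{|g_k^Hx|^2\operatorname{tr}M}{g_k^HMg_k}.$$

**Theorem 3.** *Let $M\succeq0$ have rank $n\ge1$, and let $\xi\sim\mathcal{CN}(0,M)$. Let $f_k:[0,\infty)\to[0,1]$ be continuous and concave. Let $(w_k)$ be a probability vector on the indices with $g_k^HMg_k>0$. Put*
$$F(x)=\sum_kw_kf_k(Y_k(x)),\qquad m=\sum_kw_k\,\mathbb Ef_k(|Z|^2).$$
*Then, for every $\theta<m$,*
$$\Pr\big(F(\xi/\|\xi\|)\ge\theta\big)\ge\frac{\sqrt{2\pi}}{e\sqrt n}\Big(\frac{m-\theta}{1-\theta}\Big)^3 .$$

*Proof:* Restrict to the range of $M$, project the $g_k$ onto it, and rescale so that $\operatorname{tr}M=1$. If $n=1$, then $Y_k=1$, and Jensen's inequality gives $F\ge m$.

If $n\ge2$, take $\nu$ from Lemma 2. Then $\mathbb E_\nu Y_k=1$, so (1) gives $\mathbb E_\nu F\ge m$. Since $F\le1$, it follows that $\nu(F\ge\theta)\ge(m-\theta)/(1-\theta)$. Apply Lemma 2 to the set $\{F\ge\theta\}$. ∎

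### B. The Algorithm

The Bingham distribution is needed only in the analysis.

**Algorithm 1.** *Input:* an instance of Problem 1, $\theta\in(0,1)$, and $G>\Gamma(\theta)$.

1. Solve Problem 3 with noise power $G\sigma^2$, obtaining $(M,r,e)$.
2. If all $r_k$ vanish, set $a=0$ and $\beta_k=e_k$, and go to Step 5.
3. Put $t=\theta\sqrt G$. Draw $\xi\sim\mathcal{CN}(0,M)$ and set $x=\xi/\|\xi\|$. Repeat until
$$F(x)=\frac{\sum_kr_k\min\big(1,t\sqrt{Y_k(x)}\big)}{\sum_kr_k}\ge\theta .$$
Here and below, terms with $r_k=0$ are zero.
4. Set $a=\sqrt{G\operatorname{tr}M}\;x$ and
$$\beta_k=e_k+\frac{r_k\min\big(1,t\sqrt{Y_k(x)}\big)}{F(x)} .$$
5. Output $a$, the data sizes $S_k=\theta S_T\beta_k$, and feasible $b_k$ with $b_ka^Hh_k=\min(\beta_k,|g_k^Ha|)$.

*Proof of Theorem 1(a):* The function $f(y)=\min(1,t\sqrt y)$ is concave, and $\mathbb Ef(|Z|^2)=\phi(t)>\theta$. By Theorem 3, each draw succeeds with probability at least $p^3\sqrt{2\pi}/(e\sqrt N)$. This gives the bound on the number of draws, because $e/\sqrt{2\pi}<1.1$.

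The case in Step 2 is immediate. Otherwise, the definition of $F$ gives $\sum_k\beta_k=\sum_k(e_k+r_k)=1$. Since $F(x)\ge\theta$,
$$0\le\beta_k\le e_k+r_k/\theta\le D_k/(\theta S_T).$$
The output is therefore a $\theta$-design.

For $r_k>0$, the constraint $r_k^2\le g_k^HMg_k$ gives
$$|g_k^Ha|=\sqrt{G\,Y_k(x)\,g_k^HMg_k}\ \ge\ \frac{r_k\,t\sqrt{Y_k(x)}}{\theta}\ \ge\ \beta_k-e_k .$$
For $r_k=0$ we have $\beta_k=e_k$. Thus $(\beta_k-|g_k^Ha|)_+\le e_k$ for all $k$, and
$$\mathrm{MSE}\le\sum_kc_ke_k^2+G\sigma^2\operatorname{tr}M=R(S_T,G\sigma^2).$$
The remaining inequalities follow from $R\le E$ and $G>1$. ∎

*Complexity Analysis:* As is customary, we treat Gaussian sampling and semidefinite programming as exact. The rounding works for every feasible point of Problem 3, so a relative error $\varepsilon$ in Step 1 costs only a factor $1+\varepsilon$. Such accuracy is available in polynomial time, because the Cauchy–Schwarz inequality gives
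$$R(S_T,\sigma^2)\ge\Big(\sum_kc_k^{-1}+\sigma^{-2}\big(\textstyle\sum_k\|g_k\|\big)^2\Big)^{-1}.$$

**Remark 1.** Once the direction $x$ is fixed, what remains is the problem of [1] with channels $|x^Hh_k|$ and requirement $\theta S_T$. Solving it exactly in place of Step 4 can only lower the MSE.

### C. Fixed Data Sizes

*Proof of Theorem 2(a):* Solve Problem 3, whose constraints now force $r_k+e_k=\beta_k$. Put $u_k=r_k/\beta_k$, $w_k=c_k\beta_k^2/E_0$ and $v=\sigma^2\operatorname{tr}M/E_0$. Since $R\le E\le\mu E_0$,
$$\sum_kw_k(1-u_k)^2+v\le\mu .\tag{2}$$

The derivative $H'(t)=-2\,\mathbb E[|Z|(1-t|Z|)_+]$ is 2-Lipschitz and negative at 0. So a minimizer $t_0$ in the definition of $\Psi(\mu)$ is positive. With $t=t_0/(1-\mu)$, it satisfies $H'(t_0)=-2\mu t$. For every $u\ge0$, therefore,
$$H(tu)\le H(t_0)-2\mu t(tu-t_0)+(tu-t_0)^2=H(t_0)+t^2\big[(1-u)^2-\mu^2\big].$$

Take $a=t\xi$ with $\xi\sim\mathcal{CN}(0,M)$. By (2),
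$$\frac{\mathbb E\,\mathrm{MSE}}{E_0}\le\sum_kw_kH(tu_k)+t^2v\le H(t_0)+t^2(\mu-\mu^2)=\Psi(\mu).$$
Since $\Psi(\mu)\le1$, Markov's inequality shows that each draw succeeds with probability at least $\varepsilon/(1+\varepsilon)$. ∎

## V. Optimality of the Thresholds

Write $\langle\cdot\rangle$ for the average over $k=1,\dots,K$. Call $\psi:[0,\infty)\to\mathbb R$ *admissible* if it is nondecreasing and 1-Lipschitz, and $u\mapsto\psi(\sqrt u)$ is concave.

**Lemma 3.** *Fix $\eta>0$. Given the orthogonal projector $\Pi$ onto a subspace $W\subseteq\mathbb C^K$, with entries in $\mathbb Q(i)$, it is NP-hard to distinguish the following cases.*

- *YES: some $y\in W$ has $|y_k|=1$ for all $k$.*
- *NO: $\langle\psi(|y_k|)\rangle\le\mathbb E\psi(|Z|)+\eta$ for every admissible $\psi$ and every $y\in W$ with $\langle|y_k|^2\rangle\le1$.*

*Proof:* See Appendix C. ∎

Given $\Pi$, set $N=S_T=K$ and $D_k=c_k=b_k^{\max}=1$. Let $h_k$ be the $k$th column of $\Pi$. For any design, put $y=K\Pi a\in W$ and $z_k=K\beta_k$. Since $h_k^Ha=y_k/K$ and $\|a\|\ge\|\Pi a\|$,
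$$K\cdot\mathrm{MSE}\ge\big\langle(z_k-|y_k|)_+^2\big\rangle+\sigma^2\big\langle|y_k|^2\big\rangle .\tag{3}$$
Equality holds when $a\in W$ and the $b_k$ are optimal.

### A. Proof of Theorem 1(b)

Since $G<\Gamma(\theta)$, we can choose rational constants $\eta,\sigma>0$ such that
$$\phi(\theta\sqrt G)/\theta+(\eta+\sigma)\sqrt G<1 .\tag{4}$$
In the YES case, taking $|y_k|=z_k=1$ gives $E(S_T,\sigma^2)\le\sigma^2/K$.

In the NO case, suppose that some $\theta$-design has $K\cdot\mathrm{MSE}\le G\sigma^2$. By (3),
$$\langle|y_k|^2\rangle\le G,\qquad\langle(z_k-|y_k|)_+\rangle\le\sigma\sqrt G .$$
Apply Lemma 3 to $y/\sqrt G$ with $\psi(s)=\min(1/(\theta\sqrt G),s)$. This gives
$$\langle\min(1/\theta,|y_k|)\rangle\le\phi(\theta\sqrt G)/\theta+\eta\sqrt G .$$
Every $\theta$-design has $z_k\le1/\theta$, so
$$1=\langle z_k\rangle\le\langle\min(1/\theta,|y_k|)\rangle+\langle(z_k-|y_k|)_+\rangle .$$
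The last three displays contradict (4). ∎

### B. Proof of Theorem 2(b)

Take $\sigma^2=\mu/(1-\mu)$ and $\eta=\varepsilon\sigma/2$. Now $z_k=1$ and $E_0=1/K$. In the YES case, taking $|y_k|=1-\mu$ gives
$$K\cdot\mathrm{MSE}=\mu^2+\mu(1-\mu)=\mu .$$

In the NO case, put $\rho^2=\langle|y_k|^2\rangle$. If $\rho=0$ or $\rho\ge1/\sigma$, the right side of (3) is at least $1\ge\Psi(\mu)$. Otherwise, the function $\psi(s)=-(1-\rho s)_+^2/(2\rho)$ is admissible. Applying Lemma 3 to $y/\rho$ yields
$$K\cdot\mathrm{MSE}\ge H(\rho)-2\rho\eta+\sigma^2\rho^2\ge\Psi(\mu)-\varepsilon .\qquad∎$$

**Remark 2.** The threshold $\Gamma(\theta)$ is unchanged if exact alignment, $b_ka^Hh_k=\beta_k$, is required and is feasible. Imposing $e_k=0$ in Problem 3 makes the output of Algorithm 1 exactly aligned, and the YES design in Section V-A is already aligned. In this version, correlations between the gradients do not affect the MSE.

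## VI. Numerical Results

The table evaluates the threshold of Theorem 1. Its entries are worst-case guarantees computed from the formula, rather than simulation results.

| Fraction $\theta$ kept | $\to0$ | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $\Gamma(\theta)$ | 1.27 | 1.31 | 1.81 | 3.74 | 33.7 |
| Penalty (dB) | 1.05 | 1.17 | 2.57 | 5.73 | 15.3 |

The default experiment in [1] requires about half of the available samples. At that level, an efficient design comes within 1.2 dB of the best design that uses all samples, for every array and channel. Giving up more data improves this guarantee by only about 0.12 dB.

To compare Theorems 1 and 2, suppose that the optimal MSE with all data is 40 dB below $E_0$. An efficient algorithm that keeps every sample can guarantee only about 20.9 dB. One that may discard 10% of the samples guarantees more than 34.2 dB.

## VII. Conclusion and Further Discussion

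Data size selection makes multi-antenna aggregation approximable within a constant factor, and $\Gamma(\theta)$ is the exact rate of exchange between data and that factor. SDR with Gaussian randomization attains the threshold. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method has a better worst-case guarantee.

The lower bounds use worst-case channels and growing arrays, so better factors may be possible for a fixed array size or a given fading model. The results concern aggregation MSE. They do not address the learning bias that reweighting can cause when devices hold different data distributions.

## Appendix A: Proof of Lemma 1

Assume $\|g\|=1$. Choose coordinates $x_0,\dots,x_{n-1}$ such that $x_0=g^Hx$ and the compression of $A$ to $g^\perp$ is diagonal. Put $\alpha_i=A_{ii}$ and $\kappa_i=|A_{0i}|^2$.

Under the uniform law on the sphere, the vector $(|x_i|^2)$ is uniform on the simplex. The phases are uniform and independent of each other and of the moduli. Averaging over the phases shows that $X$ has density proportional to $e^{-\alpha_0s}U(s,1-s)$ on $(0,1)$, where
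$$U(s,\cdot)=U_1(s,\cdot)*\dots*U_{n-1}(s,\cdot),\qquad U_i(s,r)=e^{-\alpha_ir}J(\kappa_isr)\,\mathbf 1_{r\ge0}.$$
Here
$$J(u)=I_0(2\sqrt u)=\sum_{j\ge0}\frac{u^j}{(j!)^2}=\prod_{l\ge1}\Big(1+\frac{4u}{\zeta_l^2}\Big),\tag{5}$$
and the $\zeta_l$ are the positive zeros of the Bessel function $J_0$. The function $L=\log U$ is smooth on $(0,\infty)^2$. We determine the signs of its second derivatives.

*Step 1: $L_{rr}\le0$.* By (5), each $U_i(s,\cdot)$ is log-concave. Convolution preserves log-concavity.

*Step 2: $L_{sr}\ge0$.* Let $s<s'$. By (5), the ratio $U_i(s',r)/U_i(s,r)$ is nondecreasing in $r$. We use the classical fact that convolution with a log-concave function $w$ preserves a nondecreasing ratio $q/p$. Indeed, for $r<r'$,
$$\begin{aligned}&(q*w)(r')\,(p*w)(r)-(q*w)(r)\,(p*w)(r')\\&\quad=\iint_{y<y'}\big[q(y')p(y)-q(y)p(y')\big]\big[w(r'-y')w(r-y)-w(r-y')w(r'-y)\big]\,dy\,dy',\end{aligned}$$
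and both brackets are nonnegative. Change $s$ to $s'$ in one factor at a time, taking $w$ to be the convolution of the other factors. This shows that $U(s',r)/U(s,r)$ is nondecreasing in $r$.

*Step 3: $L_{ss}\le0$.* By the series in (5), the Laplace transform of $U(s,\cdot)$ at large $z$ is
$$\prod_{i\ge1}(z+\alpha_i)^{-1}\,\exp\Big(s\sum_{i\ge1}\frac{\kappa_i}{z+\alpha_i}\Big).$$
For $d>0$ it follows that $U(s+d,\cdot)=U(s,\cdot)*\chi_d$, where
$$\chi_d=\delta_0+\sum_{j\ge1}\frac{d^j}{j!}\,\ell^{*j},\qquad\ell(r)=\sum_{i\ge1}\kappa_ie^{-\alpha_ir}\,\mathbf 1_{r\ge0}.$$
The measure $\chi_d$ is positive and does not depend on $s$. Hence
$$\frac{U(s+d,r)}{U(s,r)}=\int_{[0,r)}\frac{U(s,r-y)}{U(s,r)}\,\chi_d(dy).$$
By Step 2, the integrand is nonincreasing in $s$. So $L(s+d,r)-L(s,r)$ is nonincreasing in $s$, as required.

Together, the three steps give
$$\frac{d^2}{ds^2}L(s,1-s)=L_{ss}-2L_{sr}+L_{rr}\le0 .$$
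Thus the density $p$ of $X$ is log-concave.

Inequality (1) follows by the standard crossing argument. Let $q$ be the exponential density with the same mean as $p$. Since $\log(p/q)$ is concave on $(0,1)$, the set $\{p>q\}$ is a nonempty bounded open interval. Let $f_0$ be the affine function that agrees with $f$ at its endpoints. Then $f\ge f_0$ inside the interval and $f\le f_0$ outside it, so $(f-f_0)(p-q)\ge0$ everywhere. Integrate and use $\int f_0\,(p-q)=0$. ∎

## Appendix B: Proof of Lemma 2

*Step 1: Construction.* Take $M=\operatorname{diag}(\lambda)$, and put $s_i=|x_i|^2$. Let $ds$ be Lebesgue measure in the first $n-1$ coordinates of the simplex. Because $\lambda$ is interior to the simplex, the function
$$\alpha\mapsto\log\int e^{\alpha\cdot(\lambda-s)}ds$$
is coercive modulo constant vectors. At a minimizer, the Bingham law $\nu$ with $A=\operatorname{diag}(\alpha)$ satisfies $\mathbb E_\nu s=\lambda$. Its phases are independent and uniform, so $\mathbb E_\nu xx^H=M$.

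Adding a constant to every $\alpha_i$ leaves $\nu$ unchanged. Choose it so that all $\alpha_i>0$ and $\sum_i1/\alpha_i=1$. Then $s$ is distributed as independent exponential variables of rates $\alpha_i$, conditioned to sum to 1. Its density is
$$p(s)=\frac1{f(1)}\prod_i\alpha_ie^{-\alpha_is_i},$$
where $f$ is the density of the unconditioned sum.

The density $f$ is log-concave and has mean 1. Among densities on $[0,\infty)$ with mean 1, the exponential has the largest entropy, namely 1. Jensen's inequality therefore gives
$$\log f(1)\ge\int f\log f\ge-1 .$$

*Step 2: The density ratio.* For $x=\xi/\|\xi\|$, the phases are again uniform and independent of each other and of $s$. Integrating out the radius shows that $s$ has density
$$q(s)=\frac{(n-1)!}{\prod_i\lambda_i}\,u^{-n},\qquad u=\sum_i\frac{s_i}{\lambda_i}.$$
Use $u^{-n}\ge(e/n)^ne^{-u}$, as in [15], together with $(n-1)!\ge\sqrt{2\pi/n}\,(n/e)^n$. With $C=e\sqrt{n/(2\pi)}$, we obtain
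$$\frac{p(s)}{q(s)}\le C\prod_iT_i(s_i),\qquad T_i(y)=\alpha_i\lambda_i\,e^{(1/\lambda_i-\alpha_i)y}.\tag{6}$$

*Step 3: A moment bound.* Each $T_i$ is convex, so (1) gives
$$\mathbb E_\nu T_i(s_i)\le\int_0^\infty T_i(y)\,\lambda_i^{-1}e^{-y/\lambda_i}dy=1 .$$

Independent variables with log-concave densities are negatively associated when conditioned on their sum [17, Theorem 2.8]. In particular, consider nonnegative functions of distinct coordinates that are all nondecreasing or all nonincreasing. The expectation of their product is at most the product of their expectations. This applies at the value 1 of the sum, since our conditional law is continuous in that value.

Let $T_+$ be the product of the nondecreasing factors in (6), and let $T_-$ be the product of the others. Then $\mathbb E_\nu T_+\le1$ and $\mathbb E_\nu T_-\le1$. By Cauchy–Schwarz,
$$\mathbb E_\nu\sqrt{p/q}\le\sqrt C\;\mathbb E_\nu\sqrt{T_+T_-}\le\sqrt C .$$

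*Step 4: Conclusion.* Let $Q$ be the law of $\xi/\|\xi\|$, so that $d\nu/dQ=p/q$. Hölder's inequality gives
$$\nu(B)\le\big(\mathbb E_Q(p/q)^{3/2}\big)^{2/3}Q(B)^{1/3}=\big(\mathbb E_\nu\sqrt{p/q}\big)^{2/3}Q(B)^{1/3}\le\big(C\,Q(B)\big)^{1/3}.\qquad∎$$

## Appendix C: Proof of Lemma 3

The construction and decoding follow [10], [11].

A Smooth Label Cover instance consists of a regular graph on a vertex set $V$ and maps $\pi_{ev},\pi_{ew}:[L]\to[L']$ for each edge $e=vw$. A labeling of $V$ satisfies $e$ if the labels of $v$ and $w$ have the same image.

We use [11, Theorem 2.1]. For all $\zeta,\gamma>0$, there are constants $L,L',d$, with $d$ depending only on $\zeta$, for which the following holds. It is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges. Moreover, the instances have three properties:

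- For each vertex $v$ and labels $i\ne j$, at most a $\gamma$ fraction of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$.
- Every fiber of every $\pi_{ev}$ has at most $d$ elements.
- Any $\delta$ fraction of the vertices induces at least a $\delta^2/2$ fraction of the edges.

*Step 1: Construction.* Fix a small $\delta>0$, and set $\zeta=\delta^{10}/1024$ and $\gamma=\zeta/d^4$. Consider the families $(u_v)_{v\in V}$ of vectors in $\mathbb C^L$ that satisfy
$$\sum_{i\in\pi_{ev}^{-1}(j)}u_v(i)=\sum_{i\in\pi_{ew}^{-1}(j)}u_w(i)\qquad\text{for all }e=vw\text{ and }j\in[L'].\tag{7}$$
Let $\Omega$ be the set of fourth roots of unity. Index the $K=4^L|V|$ coordinates by pairs $(v,\omega)\in V\times\Omega^L$. Let $W$ consist of the vectors
$$y_{v,\omega}=\sum_i\omega_iu_v(i)$$
with $u$ satisfying (7). Its projector is computable over $\mathbb Q(i)$ in polynomial time.

A satisfying labeling gives a solution of (7) in which each $u_v$ is a standard basis vector. Then $|y_{v,\omega}|=1$ for all $(v,\omega)$, which is the YES case.

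*Step 2: Few vertices have large coordinates.* Now suppose that every labeling satisfies less than a $\zeta$ fraction of the edges. Let $\langle|y_k|^2\rangle\le1$. Equivalently, the numbers $\rho_v=\|u_v\|$ have mean square at most 1. Define
$$V_0=\{v:\|u_v\|_\infty\ge\delta,\ \rho_v\le1/\delta\},$$
and suppose that $|V_0|\ge\delta|V|$. For $v\in V_0$, put
$$A_v=\{i:|u_v(i)|\ge\delta/4\},\qquad A'_v=\{i:|u_v(i)|\ge\delta/(4d)\}.$$
Then $|A_v|\le16/\delta^4$ and $|A'_v|\le16d^2/\delta^4$.

Discard each edge that has an endpoint $v\in V_0$ at which $\pi_{ev}$ is not injective on $A'_v$. This removes at most a fraction $\gamma(16d^2/\delta^4)^2=\delta^2/4$ of all edges. So at least a $\delta^2/4$ fraction of all edges remains inside $V_0$.

For a remaining edge $vw$, choose $i$ with $|u_v(i)|\ge\delta$, and put $j=\pi_{ev}(i)$. The left side of (7) has modulus at least $3\delta/4$. On the right side, the labels outside $A'_w$ contribute at most $\delta/4$, and at most one label lies in $A'_w$. That label must exist and belong to $A_w$.

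Choosing independent uniform labels from the sets $A_v$ therefore satisfies, in expectation, at least a fraction $(\delta^2/4)(\delta^4/16)^2=\zeta$ of the edges. This is a contradiction, so $|V_0|<\delta|V|$. By Markov's inequality, the set $V_1=\{v:\|u_v\|_\infty\ge\delta\}$ has at most $(\delta+\delta^2)|V|\le2\delta|V|$ elements.

*Step 3: Gaussian comparison.* Let $\psi$ be admissible, and assume without loss of generality that $\psi(0)=0$. The function $\psi_\tau(y)=\mathbb E\psi(|y+\tau Z|)$ differs from $\psi(|y|)$ by at most $\tau$. Its third derivatives on $\mathbb R^2$ are bounded by an absolute constant times $\tau^{-2}$.

A uniform element of $\Omega$ has the same first and second real moments as $Z$. Replace the $\omega_i$ one at a time by independent copies of $Z$, and apply Taylor's theorem. For $v\notin V_1$, we have $\sum_i|u_v(i)|^3\le\delta\rho_v^2$, so
$$\mathbb E_\omega\psi(|y_{v,\omega}|)\le\mathbb E\psi(\rho_v|Z|)+2\tau+C_0\tau^{-2}\delta\rho_v^2$$
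with an absolute constant $C_0$.

For $v\in V_1$, use $\mathbb E_\omega\psi(|y_{v,\omega}|)\le\rho_v$. By Cauchy–Schwarz, these vertices contribute at most $\sqrt{2\delta}$ to the average.

Finally, the function $u\mapsto\mathbb E\psi(\sqrt u\,|Z|)$ is nonnegative, concave and nondecreasing. Jensen's inequality with $\tau=\delta^{1/3}$ gives
$$\langle\psi(|y_k|)\rangle\le\mathbb E\psi(|Z|)+(2+C_0)\delta^{1/3}+\sqrt{2\delta}.$$
For small enough $\delta$, the error is at most $\eta$. ∎

## References

[1] X. An, R. Fan, S. Zuo, H. Hu, H. Jiang, and N. Zhang, "Joint power control and data size selection for over-the-air computation aided federated learning," arXiv:2308.09072, 2023.

[2] W. Liu, X. Zang, Y. Li, and B. Vucetic, "Over-the-air computation systems: Optimization, analysis and scaling laws," *IEEE Trans. Wireless Commun.*, 2020.

[3] X. Cao, G. Zhu, J. Xu, and K. Huang, "Optimized power control for over-the-air computation in fading channels," *IEEE Trans. Wireless Commun.*, 2020.

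[4] K. Yang, T. Jiang, Y. Shi, and Z. Ding, "Federated learning via over-the-air computation," arXiv:1812.11750.

[5] F. Moradi Kalarde, M. Dong, B. Liang, Y. A. Eldemerdash Ahmed, and H. T. Cheng, "Beamforming and device selection design in federated learning with over-the-air aggregation," arXiv:2302.14336.

[6] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang, "Approximation bounds for quadratic optimization with homogeneous quadratic constraints," *SIAM J. Optim.*, 2007.

[7] Z. Xu, M. Hong, and Z.-Q. Luo, "Semidefinite approximation for mixed binary quadratically constrained quadratic programs," arXiv:1302.4527.

[8] S. X. Wu, W.-K. Ma, and A. M.-C. So, "Physical-layer multicasting by stochastic transmit beamforming and Alamouti space-time coding," arXiv:1305.2123.

[9] Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, and O. Weinstein, "On the furthest hyperplane problem and maximal margin clustering," arXiv:1107.1358.

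[10] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," *Proc. SODA*, 2012.

[11] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," arXiv:1412.4413.

[12] F. Ebrahimnejad, A. Nagda, and S. Oveis Gharan, "On approximability of the permanent of PSD matrices," arXiv:2404.10959.

[13] J. T. Kent, "The complex Bingham distribution and shape analysis," *J. Roy. Statist. Soc. B*, vol. 56, pp. 285–299, 1994.

[14] J. Leake and N. K. Vishnoi, "On the computability of continuous maximum entropy distributions with applications," arXiv:2004.07403.

[15] J. T. Kent, A. M. Ganeiber, and K. V. Mardia, "A new method to simulate the Bingham and related distributions in directional data analysis with applications," arXiv:1310.8110.

[16] S. Power, "A complexity bound for the Kent–Ganeiber–Mardia sampler for the Bingham distribution," arXiv:2608.20475.

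[17] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, pp. 286–295, 1983.
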